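# Estimation faster than the dilution rate for nonresonant bioreactors with unknown smooth growth laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bioreactor observers that use no kinetic model classically converge at the dilution rate $d$. We show that smoothness of the unknown growth laws removes this limit, without any input excitation. We consider consortia with one sampled fluorescent reporter per species, whose growth laws depend on one substrate each and are log-concave where increasing. The true reactor is smooth and relaxes to a stable nonresonant coexistence state. Its slowest reaction mode, of rate $\lambda$, is excited in the species to be estimated. Given a bound on $k$ derivatives of the laws, exact samples confine the state of that species at the exponential rate $\max\{d,\,k\min(d,\lambda)-\lambda\}$. The sampling period is arbitrary for acyclic networks and small otherwise. This rate and its counterpart for noisy data are optimal for nondegenerate, eventually monotone transients, which include almost all transients of a nonresonant single-species Monod reactor. For nondegenerate feeding chains, we obtain arbitrarily fast convergence from exact samples of a single reporter.

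## I. Introduction

Monitoring a microbial culture means inferring substrate and biomass concentrations from a few signals, and the least reliable part of the model is usually the growth law. With a known law, the convergence rate of an observer can be tuned [3]. Without it, one uses the asymptotic observer of Bastin and Dochain [2], which eliminates the kinetics through conservation relations. That observer needs one sensor per reaction, and it converges at the dilution rate $d$ however accurate the sensors are.

Asswad, Cinquemani and Gouzé [1] studied both situations for one species observed through sampled fluorescence, as a step toward consortia. They analyze a Kalman filter for a known law. For an unknown law, they test in simulation a filter that models the reaction rate as a stochastic input.

Several designs address the slowness of the asymptotic observer. Hybrid and modified asymptotic observers improve its transient [4]–[6]. The faster observers of [7] need known reaction functions. The recent work [8] assumes known kinetics and accelerates estimation by raising the dilution rate. When reaction rates are treated as arbitrary inputs, only detectability can be expected [9]. Unknown functions have also been identified through feedback experiments [10], or from outputs over all initial conditions [11]. We know of no result on the rate that can be guaranteed from one experiment at constant inputs, when the law is an unknown but fixed function of the substrate.

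In this paper we determine that rate for nonresonant reactors. Near a steady state, the output contains a dilution mode, reaction modes, and their products. A wrong initial state can explain these terms only through a growth law with a fractional-power singularity at the steady state. Enough smoothness therefore rules it out.

Theorem 1 quantifies this for every horizon and noise level, provided the slowest reaction mode is excited and the sampling avoids aliasing. It gives a matching lower bound for nondegenerate, eventually monotone transients. For these, the dilution rate is optimal up to an explicit smoothness threshold, and the optimal rate grows linearly with smoothness beyond it. Theorem 2 also removes the need for one sensor per reaction, for nondegenerate feeding chains with exact samples.

Our tools are Sternberg linearization [12], Carleman embedding [14] and Prony's method [15]. The threshold is related to the known fact that nonresonant invariant manifolds are singled out by their smoothness [13].

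Sec. II presents the model, and Sec. III states the estimation problem and the main result. Secs. IV and V prove the upper and lower bounds. Sec. VI treats a single reporter, Sec. VII applies the results to the model of [1], and Sec. VIII concludes.

## II. Model and properties

Consider $q$ species with biomasses $b_j$, limiting substrates $s_j$ and reporters $f_j$. The state $x=(s,b,f)\in\mathbb R_+^{3q}$ obeys

$$
\dot s=-\Gamma r+d(s_{\rm in}-s),\qquad \dot b=r-db,\qquad \dot f=r-df,\qquad r_j=\mu_j(s_j)b_j. \tag{1}
$$

The dilution rate $d>0$, the feed $s_{\rm in}$ and the matrix $\Gamma\in\mathbb R^{q\times q}$ are constant and known. Off-diagonal entries of $\Gamma$ describe cross-feeding. The model of [1], with yield $\gamma$ and allocation $\alpha$, is the case $q=1$. One multiplies its growth law by $1-\alpha$ and its fluorescence by $(1-\alpha)/\alpha$, and takes $\Gamma=1/(\gamma(1-\alpha))$.

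The laws $\mu_j:\mathbb R_+\to\mathbb R_+$ are unknown. They are of class $C^k$ for an integer $k\ge2$, vanish at $0$, and satisfy

$$
\mu_j\mu_j''\le(\mu_j')^2\quad\text{wherever }\mu_j'>0. \tag{2}
$$

The Monod, Teissier and Haldane laws satisfy (2), being concave where they increase. A *reactor* is a choice of such laws together with a bounded nonnegative solution of (1) on $t\ge0$.

### A. Conservation relations

Let $z(t)=e^{-dt}$. Every solution satisfies

$$
s=s_{\rm in}-\Gamma f+zu,\qquad b=f+zv \tag{3}
$$

for constant *offsets* $u,v\in\mathbb R^q$. Given $f$, estimating the state amounts to estimating the offsets. Direct measurement of biomass is the special case where $v=0$ is known. For fixed offsets, (1) reduces to an autonomous system in $(f,z)$.

### B. Steady states and relaxation

The following assumptions concern only the true reactor, denoted $E$.

**A1.** The laws are $C^\infty$ and $x(t)\to x^*$, with $s_j^*,b_j^*,\mu_j'(s_j^*)>0$ for all $j$. The eigenvalues of $\operatorname{diag}(b_j^*\mu_j'(s_j^*))\,\Gamma$ satisfy $0<\operatorname{Re}\lambda_1\le\dots\le\operatorname{Re}\lambda_q$.

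Then $\mu_j(s_j^*)=d$ and $f^*=b^*$. Put

$$
\lambda_0=d,\qquad\lambda=\operatorname{Re}\lambda_1,\qquad a=\min(d,\lambda).
$$

The reduced system has eigenvalues $-\lambda_0,\dots,-\lambda_q$ at $(f^*,0)$. We call $\sum_i m_i\lambda_i$, with integers $m_i\ge0$, an *exponent*.

**A2 (nonresonance).** One has $\lambda\ne d$. Each of $\lambda_0,\dots,\lambda_q$ and $d+\lambda_1$ has only one representation as an exponent. The same holds for $2d$ if $d<\lambda$, and for $2\lambda_1$ if $\lambda<d$.

For $q=1$, A2 says that neither $d/\lambda$ nor $\lambda/d$ is an integer.

Sternberg's theorem [12] states that a $C^\infty$ vector field is $C^\infty$-conjugate to its linear part near a hyperbolic sink, provided no eigenvalue is a sum of two or more eigenvalues, with repetitions allowed. Hence, for large $t$, every smooth function of $(x,z)$ has the form $g(t)=H(w(t))$, where $H$ is smooth and $w$ solves the linearized system. We call such functions *expandable*. By Taylor's formula, for every $\gamma>0$,

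$$
g(t)=\sum_{\operatorname{Re}\omega<\gamma}g[\omega]e^{-\omega t}+O(e^{-\gamma t}), \tag{4}
$$

where $\omega$ runs over the exponents. The coefficients are unique, and (4) can be differentiated termwise. The remainders are uniform when $H$ depends smoothly on parameters in a compact set.

Fix a species and drop its index. Define

$$
p=\mu'(s^*),\qquad\kappa=\frac{\mu''(s^*)}{p^2},\qquad K(\omega,\omega')=\frac1{b^*}\Big(\frac1\omega+\frac1{\omega'}-\kappa\Big).
$$

By (2), $d\kappa\le1$. Insert (4) in $\dot b=(\mu(s)-d)b$. For $\omega\in\{\lambda_0,\dots,\lambda_q\}$ we get

$$
\omega\, b[\omega]+pb^*s[\omega]=0. \tag{5}
$$

Let $\omega,\omega'$ be two such numbers whose sum has only one representation. The quadratic terms contribute

$$
\iota\big\{p\,s[\omega]b[\omega']+p\,s[\omega']b[\omega]+\kappa p^2b^*s[\omega]s[\omega']\big\}
$$

at the exponent $\omega+\omega'$, where $\iota=1/2$ if $\omega=\omega'$ and $\iota=1$ otherwise. With (5), this gives

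$$
(\omega+\omega')\,b[\omega+\omega']+pb^*s[\omega+\omega']=\iota\,\omega\omega'\,b[\omega]b[\omega']K(\omega,\omega'). \tag{6}
$$

## III. Observability and state estimation

### A. The limit set by dilution

Suppose that $r(t)$ is treated as an arbitrary input. Changing the offsets leaves $f$ unchanged and moves the state by a multiple of $e^{-dt}$. No observer can then guarantee a rate above $d$. The filter of [1] for a known law also keeps a pole at $-d$ for every gain, because the substrate direction is unobservable in its linear model.

Smoothness does not help if the law may depend on biomass too. For $q=1$ and $\sigma=u+\Gamma v\ne0$, the shifted trajectory $(s+Uz,b,f)$ solves (1) with the law

$$
\tilde\mu(S,b)=\mu\Big(S-U\,\frac{S+\Gamma b-s_{\rm in}}{\sigma+U}\Big),
$$

which is as smooth as $\mu$. Our results therefore rely on the form $r_j=\mu_j(s_j)b_j$.

### B. Estimation problem

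The vector $f$ is measured at times $t_n=n\Delta$, with errors at most $\varepsilon$ in the maximum norm. The *size* $\|E\|_k$ of a reactor is the largest of $\sup_t|x(t)|$ and the numbers $\sup|\mu_j^{(i)}|$, $0\le i\le k$. The prior information is a bound $L$ on the size.

For a species $j$ and a sampling time $T$, define

$$
\mathcal R_j(T,\varepsilon)=\sup\Big\{|\tilde u_j-u_j|+|\tilde v_j-v_j|\;:\;\|\tilde E\|_k\le L,\ \max_{t_n\le T}|\tilde f(t_n)-f(t_n)|\le\varepsilon\Big\}.
$$

Tildes refer to a competing reactor, which need not be close to $E$, convergent or nonresonant. For biomass measurements we require $v=\tilde v=0$.

By (3), up to $O(\varepsilon)$, the uncertainty on $(s_j,b_j)$ is $\mathcal R_j$ at time $0$ and $e^{-dT}\mathcal R_j$ at time $T$. For exact samples, $e^{-dT}\mathcal R_j(T,0)$ is thus the order of the width of the tightest interval observer [16] valid for all reactors of size at most $L$. Optimality below refers to this guaranteed accuracy.

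### C. Main result

We need an excitation condition and a sampling condition.

**A3.** $b_j[\lambda_1]\ne0$.

**S.** Either $\Gamma$ is triangular, or $k\Lambda\Delta\le1$, where $\Lambda=d+L+L^2\|\Gamma\|$.

For the upper bound, species that do not influence $j$ may be deleted before these assumptions are checked. The lower bound uses one more assumption.

**A4.** For every species $i$:

1. On $(0,\infty)$, $\mu_i>0$, and $\mu_i\mu_i''<(\mu_i')^2$ wherever $\mu_i'\ge0$.
2. The function $s_i(t)$ is positive and eventually strictly monotone.
3. The numbers $s_i(t_n)$ are distinct regular values of $s_i(\cdot)$, and differ from $s_i^*$.

Moreover, only one of $\lambda_0,\dots,\lambda_q$ has real part $a$, and $s_j[a]\ne0$.

**Theorem 1.** *Assume A1–A3, S and $L>\|E\|_k$. Let $\beta=d+\lambda$ for fluorescence measurements and $\beta=\max(d,\lambda)$ for biomass measurements. Put $\nu=(1-\beta/(ka))_+$. There is a constant $C$ such that, for all sampling times $T$ and all $\varepsilon\in[0,1]$,*

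$$
\mathcal R_j(T,\varepsilon)\le C\,(\varepsilon+e^{-kaT})^{\nu}.
$$

*If A4 also holds, then $\mathcal R_j(T,\varepsilon)\ge C^{-1}(\varepsilon+e^{-kaT})^{\nu}$.*

Under all these assumptions, the optimal rate for exact fluorescence samples is therefore

$$
d+(ka-\beta)_+=\max\{d,\ k\min(d,\lambda)-\lambda\}. \tag{7}
$$

It exceeds $d$ exactly when $k>1+\max(d,\lambda)/\min(d,\lambda)$.

The upper bound is attained without knowing $L$ or $\lambda$. At time $T$, consider the reactors that fit the data within $\varepsilon$. Select one whose size exceeds the infimum by less than $1$, and output its state.

**Corollary 1.** *Assume A1–A3 and S, with $L=\|E\|_k+1<\infty$. For $\varepsilon\le1/2$, the error of this observer on $(s_j,b_j)(T)$ is at most*

$$
C\big[\varepsilon+e^{-dT}(\varepsilon+e^{-kaT})^\nu\big].
$$

*Proof.* The selected reactor has size at most $L$, and its samples are within $2\varepsilon$ of those of $E$. Apply Theorem 1 and (3). ∎

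If $\Gamma$ is triangular and every derivative of the true laws is bounded, $k$ thus tunes the noiseless rate as high as desired, at any fixed sampling period.

## IV. Upper bound

Constants in this section depend on $E,k,L,\Delta$ and the known parameters, but not on the competitor. Let $M=2\binom{q+k}{k-1}$. For a sampling time $\tau$, set

$$
W=[\tau,\tau+M\Delta],\qquad\delta=e^{-a\tau},\qquad\rho=\varepsilon+\delta^k,\qquad h=e^{\beta\tau}\rho.
$$

We prove that if $\|\tilde E\|_k\le L$ and $|\tilde f-f|\le\varepsilon$ at the sampling times in $W$, then

$$
|\tilde u_j-u_j|+|\tilde v_j-v_j|\le Ch. \tag{8}
$$

This implies the upper bound. Offsets are bounded, which settles the case $ka\le\beta$. Otherwise, take for $\tau$ the last sampling time not exceeding $\min\{T-M\Delta,\ \ln(1/\varepsilon)/(ka)\}$. Then $\delta^k$ is comparable to $\varepsilon+e^{-kaT}$. If there is no such time, $T<M\Delta$ and the bound is trivial.

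In proving (8), we may assume that $h$ is below any fixed small constant. This forces $ka>\beta$, a large $\tau$, and $\varepsilon\le\delta$.

### A. From samples to continuous time

**Lemma 1.** *On all of $W$, $\tilde x-x^*=O(\delta)$ and $\tilde f-f=O(\rho)$.*

*Proof.* Let $g=\tilde f-f^*$. By (3) and the mean value formula,

$$
\dot g=g_0+A(t)g+O(\delta)\quad\text{on }W,\qquad (g_0)_i=(\tilde\mu_i(s_i^*)-d)b_i^*.
$$

Here $\|A\|\le\Lambda$, and $A$ is triangular if $\Gamma$ is. Let $\Phi$ be the transition matrix of $A$. Since $g=O(\delta)$ at $\tau$ and at $\tau+\Delta$,

$$
\Big(\int_\tau^{\tau+\Delta}\Phi(\tau+\Delta,t)\,dt\Big)g_0=O(\delta).
$$

The integral has a uniformly bounded inverse. In the triangular case, its diagonal entries are at least $\Delta e^{-\Lambda\Delta}$. In the other case, $\|\Phi-I\|\le e^{1/2}-1<1$. Thus $g_0=O(\delta)$, and Gronwall's inequality gives the first claim.

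Taylor's formula now gives $\dot g=G(g,z)+O(\delta^k)$. Here $G$ is a polynomial of degree below $k$, with bounded coefficients and $G(0,0)=g_0$. Let $Z$ be the vector of the $M/2$ monomials in $(g,z)$ of degree below $k$. Then

$$
\dot Z=\mathcal AZ+O(\delta^k)
$$

for a bounded constant matrix $\mathcal A$.

If the terms containing $g_0$ are removed, $\mathcal A$ becomes block triangular by degree. Its eigenvalues are then sums of at most $k-1$ numbers, each equal to $-d$ or to an eigenvalue of $\partial_gG(0,0)$. By S, their imaginary parts are at most $1/\Delta$ in modulus. Since $g_0=O(\delta)$ and $\tau$ is large, the spectrum of $\mathcal A$ lies in the strip $|\operatorname{Im}|\le2/\Delta$.

The same argument applies to $E$. Hence each component of $\tilde f-f$ is within $O(\delta^k)$, on $W$, of a solution $y$ of a monic linear equation of order $M$ with constant coefficients. The characteristic roots lie in a fixed compact subset of the strip.

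The map $\zeta\mapsto e^{\zeta\Delta}$ is injective on this strip. By invertibility of confluent Vandermonde matrices, $M$ consecutive samples determine $y$. The map from the Cauchy data of $y$ to these samples is therefore invertible. It is continuous in the roots, so its inverse is uniformly bounded by compactness. The samples of $y$ are $O(\rho)$, hence $y=O(\rho)$ on $W$. ∎

### B. Extraction of coefficients

Drop the index $j$ and put

$$
U=\tilde u-u,\qquad V=\tilde v-v,\qquad S=s+Uz,\qquad B=b+Vz.
$$

By Lemma 1, $\tilde s=S+O(\rho)$ and $\tilde b=B+O(\rho)$ on $W$. Let $P$ be the Taylor polynomial of degree $k-1$ of $\tilde\mu-d$ at $s^*$, and define

$$
R=\dot B-P(S)B.
$$

Integrating the equation for $\tilde b$ gives $\int_\tau^tR=O(\rho)$ for $t\in W$.

The function $R$ is expandable, uniformly in the bounded parameters $(U,V,P)$. Apply (4) with $\gamma=ka$. The finitely many functions $t\mapsto\int_0^te^{-\omega t'}dt'$ with $\operatorname{Re}\omega<ka$ are linearly independent on $[0,\Delta]$. Hence $R[\omega]e^{-\omega\tau}=O(\rho)$ for these exponents. In particular,

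$$
R[\omega]=O(h)\quad\text{whenever }\operatorname{Re}\omega\le\beta. \tag{9}
$$

### C. Determination of the offsets

The coefficients of $(S,B)$ differ from those of $(s,b)$ only at the exponent $d$. We apply (9) at three exponents in turn.

At $\omega=0$, we get $\tilde\mu(s^*)=d+O(h)$. At $\omega=\lambda_1$, comparison with (5) gives $\tilde\mu'(s^*)=p+O(h)$, because $s[\lambda_1]\ne0$ by A3. At $\omega=d$, we then get

$$
dV+pb^*U=O(h). \tag{10}
$$

For biomass measurements $V=0$, and (8) follows.

For fluorescence measurements, it remains to show $V=O(h)$. Here $ka>d+\lambda$, so $k\ge3$. Let $\tilde\kappa=\tilde\mu''(s^*)/p^2$, and let $\tilde K$ be $K$ with $\tilde\kappa$ in place of $\kappa$.

By (9), the computation leading to (6) holds for $(S,B,\tilde K)$ up to $O(h)$. Its left side is the same as for $(s,b)$. Therefore

$$
B[\omega]B[\omega']\tilde K(\omega,\omega')=b[\omega]b[\omega']K(\omega,\omega')+O(h). \tag{11}
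$$

By A2, this applies to the pair $(d,\lambda_1)$, to $(\lambda_1,\lambda_1)$ if $\lambda<d$, and to $(d,d)$ if $d<\lambda$.

Set

$$
\eta=b[d],\quad\tilde\eta=\eta+V,\quad c=1-d\kappa,\quad\tilde c=1-d\tilde\kappa,\quad\theta=\operatorname{Re}(d/\lambda_1)>0.
$$

Condition (2) gives $c\ge0$ and $\tilde c\ge-Ch$, so we may assume $\theta+\tilde c\ge\theta/2$. In (11) for $(d,\lambda_1)$, cancel $b[\lambda_1]$ and take real parts:

$$
\tilde\eta(\theta+\tilde c)=Q+O(h),\qquad Q:=\eta(\theta+c). \tag{12}
$$

*Case $\lambda<d$.* The pair $(\lambda_1,\lambda_1)$ gives $\tilde c=c+O(h)$. Then (12) gives $V=O(h)$.

*Case $d<\lambda$.* Now $\theta<1$. If $\eta=0$, then (12) already gives $V=O(h)$. Otherwise, for small $h$, (12) shows that $\tilde\eta$, $\eta$ and $Q$ have the same sign. The pair $(d,d)$ gives

$$
\tilde\eta^2(1+\tilde c)=\eta^2(1+c)+O(h).
$$

Eliminating $c$ and $\tilde c$ with (12), we obtain

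$$
V\big[(1-\theta)(\tilde\eta+\eta)+Q\big]=O(h).
$$

The bracket has modulus at least $|Q|>0$, so $V=O(h)$.

Together with (10), this proves (8) and the upper bound. ∎

## V. Lower bound

We shift the offsets of species $j$ and compensate by changing the laws. One change hides the shift during the final relaxation, and a second one corrects the early samples.

By A4, we can fix a large sampling time $t_*$ with the following properties:

- $|\dot s_j(t)|\ge C^{-1}e^{-at}$ for $t\ge t_*-1$.
- For each $i$, the closure $I_i$ of $s_i([t_*,\infty))$ contains no value $s_i(t_n)$ with $t_n<t_*$.
- After $t_*$, the state stays well inside a ball around $x^*$ where (1) contracts a quadratic norm at a rate above $a/2$.

Let $\tau\ge t_*$ and $h=c_0e^{-(ka-\beta)_+\tau}$, where $c_0>0$ is small. Constants below do not depend on $\tau$ or $c_0$.

### A. The final relaxation

Drop the index $j$. Take $U=h$. Take $V=-hpb^*/d$ for fluorescence measurements and $V=0$ for biomass measurements. Let $X(t)$ be $x(t)$ with $(s,b)$ replaced by $S=s+Uz$ and $B=b+Vz$.

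The function $X$ solves (1) with the law $\mu+\psi$ whenever $\psi(S(t))$ equals

$$
\Psi(t):=\frac{\mu(s)b}{B}-\mu(S)=hz\,\chi(s,b,hz).
$$

Here $\chi$ is smooth. In the fluorescence case, the choice of $V$ gives $\chi(s^*,b^*,0)=0$.

Put $\xi=S-s^*$. We claim that there is a polynomial $\pi$, of fixed degree and with coefficients $O(h)$, such that

$$
\Theta:=\Psi-\pi(\xi)=O(he^{-\beta t}). \tag{13}
$$

If $\lambda<d$, take $\pi=0$. Indeed, $\chi$ is bounded, and it is $O(e^{-\lambda t})$ in the fluorescence case.

If $d<\lambda$, every expandable function is a polynomial in $z$ up to $O(e^{-\lambda t})$. The coefficient $\xi[d]=s[d]+h$ is bounded away from zero. Series reversion thus gives polynomials $\pi_1,\pi_2$, with coefficients smooth in $h$, such that

$$
z=\pi_1(\xi)+O(e^{-\lambda t}),\qquad\chi=\pi_2(\xi)+O(e^{-\lambda t}).
$$

Take $\pi=h\pi_1\pi_2$. Then $\Theta=h[z(\chi-\pi_2)+(z-\pi_1)\pi_2]$. Now $\pi_2(\xi)$ is bounded, and it is $O(z)$ in the fluorescence case. This proves (13).

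Since $\Theta/h$ is expandable uniformly in $h$, each time derivative of $\Theta$ also satisfies (13).

Let $\zeta(t)$ be a smooth cutoff, equal to $1$ on $[t_*,\tau]$ and supported in $(t_*-1,\tau+1)$, with derivatives bounded independently of $\tau$. For small $c_0$, $|\dot S|\ge C^{-1}e^{-at}$ on $t\ge t_*-1$. We may therefore define

$$
\psi_1(S(t))=\zeta(t)\Theta(t)\quad(t\ge t_*-1),\qquad\psi_1=0\ \text{elsewhere}.
$$

The function $1/\dot S$ and its time derivatives are $O(e^{at})$. Applying $\dot S^{-1}d/dt$ repeatedly gives

$$
\psi_1^{(i)}(S(t))=O(he^{(ia-\beta)t}).
$$

This is $O(c_0)$ for $i\le k$ and $t\le\tau+1$.

Multiply $\pi(\cdot-s^*)$ by a fixed cutoff, compactly supported in $(0,\infty)$ and equal to $1$ near $I_j$. Add $\psi_1$ and call the result $\psi$. Then $\|\psi\|_{C^k}=O(c_0)$. With the law $\mu+\psi$, the function $X$ solves (1) exactly on $[t_*,\tau]$, and up to a defect $O(he^{-\beta t})$ afterwards.

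### B. The early samples

Consider smooth perturbations $\varphi_i$ of the laws, compactly supported in $(0,\infty)\setminus I_i$. Keep $f(0)$ and the offsets fixed. We claim that the map

$$
\varphi\mapsto(f(t_n))_{0<t_n\le t_*}
$$

has a surjective derivative at the true reactor.

Suppose not. A nonzero linear functional annihilating its range gives a function $\ell\not\equiv0$, which solves the adjoint variational equation between sampling times, such that

$$
\int_0^{t_*}\ell_i(t)\,b_i(t)\,\varphi_i(s_i(t))\,dt=0
$$

for all $i$ and all allowed $\varphi_i$. Fix $t_n<t_*$. By a change of variables, for almost every $\sigma$ near the regular value $s_i(t_n)$,

$$
\sum_{t\in[0,t_*]:\ s_i(t)=\sigma}\frac{\ell_i(t)b_i(t)}{|\dot s_i(t)|}=0.
$$

No other preimage of $s_i(t_n)$ is a sampling time. Thus all terms are continuous at $\sigma=s_i(t_n)$, except possibly the one with $t$ near $t_n$. That term cannot jump either. As $b_i>0$, it follows that $\ell_i$ has no jump at $t_n$ if $n>0$, and that $\ell_i(0)=0$. Hence $\ell\equiv0$, a contradiction.

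Restrict $\varphi$ to a finite-dimensional space on which this derivative is invertible. Now apply the shift $(U,V)$ and the perturbation $\psi$. By the implicit function theorem, some $\varphi=O(c_0)$ restores all samples up to $t_*$. The resulting solution satisfies $\tilde x(t_*)=X(t_*)$. The supports of the $\varphi_i$ stay at a fixed positive distance from the $I_i$.

### C. Conclusion of the proof

For small $c_0$, we have $\tilde x=X$ on $[t_*,\tau]$. The contraction persists under small $C^1$ perturbations, so

$$
|\tilde x(t)-X(t)|\le Che^{-\beta\tau}e^{-a(t-\tau)/2},\qquad t\ge\tau. \tag{14}
$$

The changes in the laws are $O(c_0)$ in $C^k$, and are supported in a fixed compact subset of $(0,\infty)$. By A4 and $L>\|E\|_k$, we obtain a reactor of size at most $L$ satisfying (2). Its samples equal those of $E$ up to time $\tau$, and $\tilde u_j-u_j=h$.

If $ka\le\beta$, take $\tau=\max(t_*,T)$. Then $\mathcal R_j\ge c_0$.

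If $ka>\beta$, take

$$
\tau=\max\{t_*,\ \min(T,\ \ln(1/\varepsilon)/(ka))\}.
$$

Either $\tau\ge T$, or (14) bounds the discrepancy of the samples by $Cc_0e^{-ka\tau}\le\varepsilon$. In both cases

$$
\mathcal R_j\ge h\ge C^{-1}c_0(\varepsilon+e^{-kaT})^\nu .
$$

This completes the proof of Theorem 1. ∎

For small $c_0$, (14) even bounds the Euclidean norm of the whole sequence of discrepancies up to $T$ by $\varepsilon$. Under independent Gaussian noise of standard deviation $\varepsilon$, as in [1], the two data distributions are then within total variation $1/2$. Every estimator of $u_j$ therefore errs by at least $h/2$, with probability at least $1/4$, on one of the two reactors.

## VI. Approach for a single reporter

A *feeding chain* has $\Gamma$ lower bidiagonal, with $\Gamma_{jj}>0>\Gamma_{j,j-1}$. Each species after the first grows on a product of the previous one. Suppose that only $f_q$ is sampled. For $q\ge2$, no unknown-input observer converges, since an arbitrary input $r_1$ can be changed without affecting $f_q$.

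In this section we number the rates by species, $\lambda_j=\Gamma_{jj}b_j^*\mu_j'(s_j^*)$, and keep $a=\min_{i\ge0}\lambda_i$. We assume A1 and the following.

**B1.** The numbers $d,\lambda_1,\dots,\lambda_q$ are linearly independent over $\mathbb Q$.

**B2.** $b_1[d]\ne0$, and $b_j[\lambda_j]\ne0$ for all $j$.

The expansions (4) are then formal power series in the variables $w_i=e^{-\lambda_it}$, with $w_0=z$. Species $j$ involves only $w_0,\dots,w_j$. By (3),

$$
s_j+\Gamma_{jj}b_j+\Gamma_{j,j-1}b_{j-1}=s_{{\rm in},j}+\text{const}\cdot z, \tag{15}
$$

where the third term is absent for $j=1$. For $1\le i<j$, (5) and (15) give

$$
(\lambda_i-\lambda_j)\,b_j[\lambda_i]=\lambda_j(\Gamma_{j,j-1}/\Gamma_{jj})\,b_{j-1}[\lambda_i].
$$

Hence $b_j[\lambda_i]\ne0$ for all $1\le i\le j$.

### A. Assigning modes to species

Let $i,l\in\{1,\dots,j\}$ be distinct. Let $g$ be the series $b_j-b_j^*$ with all variables except $w_i,w_l$ set to zero. Write $g_i,g_{ii},g_{il},\dots$ for its coefficients at $w_i,w_i^2,w_iw_l,\dots$ Consider

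$$
\Xi=g+\phi\Big(\frac{\dot g}{1+Xg}\Big),\qquad\phi(m)=\phi_1m+\phi_2m^2+\phi_3m^3,
$$

where $X$ is a scalar. We require that the monomials $w_i,w_i^2,w_iw_l,w_i^3$ be absent from $\Xi$. The first three conditions read

$$
\phi_1=\frac1{\lambda_i},\qquad X+\lambda_i^2\phi_2=\frac{g_{ii}}{g_i^2},\qquad\Big(1+\frac{\lambda_i}{\lambda_l}\Big)X+2\lambda_i^2\phi_2=\frac{g_{il}}{g_ig_l}.
$$

They have a unique solution because $\lambda_i\ne\lambda_l$. The fourth gives $\phi_3=-2g_{iii}/(\lambda_ig_i)^3$ plus terms involving coefficients of lower degree. Define $D_j(i,l)$ as the resulting coefficient of $w_i^2w_l$ in $\Xi$.

If $i=j$, take $X=1/b_j^*$, and let $\phi$ be the cubic Taylor polynomial of

$$
m\mapsto\big(\mu_j^{-1}(d+m/b_j^*)-s_j^*\big)/\Gamma_{jj},
$$

where $\mu_j^{-1}$ is the local inverse near $s_j^*$. By (15), $\Xi$ is then free of $w_j$ up to degree three. By uniqueness,

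$$
D_j(j,l)=0\quad\text{and}\quad X=1/b_j^*\qquad(1\le l<j). \tag{16}
$$

Our last assumption says that the other modes fail this test.

**B3.** $D_j(i,j)\ne0$ for $1\le i<j\le q$.

This is a generic condition on the laws. The nonzero amplitudes only rescale the variables, so they do not affect it. The coefficient $g_{iii}$ enters $D_j(i,j)$ with the nonzero factor $6\lambda_jg_j/(\lambda_ig_i)$. At fixed amplitudes, $g_{iii}$ is a nonconstant affine function of $\mu_i'''(s_i^*)$, and the other coefficients involved do not depend on that derivative. Each inequality in B3 thus excludes one value of $\mu_i'''(s_i^*)$ when the other Taylor coefficients are fixed.

**Theorem 2.** *For every $\Delta>0$ there is a family of observers, indexed by integers $N,M$, that use only $d,\Gamma,s_{\rm in}$ and the last $2M$ samples of $f_q$ with their times, with the following property. Let a feeding chain satisfy (2), A1 and B1–B3, let the samples be exact, and let $\gamma>0$. If $N$ and then $M$ are large enough, depending on the reactor and on $\gamma$, the error on the whole state $(s,b)$ is $O(e^{-\gamma t})$.*

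The next two subsections give the proof.

### B. Reconstruction from the expansion

Suppose that we know the series of $f_q$, but not which species each mode belongs to. We proceed downward from $j=q$. At stage $j$, we know the series $b_j$ except for its coefficients at $1$ and $z$. This holds for $j=q$ by (3).

By (15), $s_j[\lambda_j+\omega']=-\Gamma_{jj}b_j[\lambda_j+\omega']$. Identity (6) therefore becomes

$$
b_j[\lambda_j+\omega']=\iota\,\lambda_j\,b_j[\lambda_j]\,b_j[\omega']\,K(\lambda_j,\omega'). \tag{17}
$$

*Missing coefficients for $j\ge2$.* By (16) and B3, the mode of species $j$ is the only remaining mode $i$ with $D_j(i,l)=0$ for all $l$. The test also gives $b_j^*$. Then (17) with $\omega'=\lambda_j$ gives $\kappa$. With $\omega'=d$ it gives $b_j[d]$, since $K(\lambda_j,d)>0$ by (2).

*Missing coefficients for $j=1$.* Let $\eta=b_1[d]$. By (17), and by (6) with $s_1[2d]=-\Gamma_{11}b_1[2d]$, we know

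$$
K_0=K(\lambda_1,\lambda_1),\qquad K_1=\eta K(\lambda_1,d),\qquad K_2=\eta^2K(d,d).
$$

Put $J=\eta(1/d-1/\lambda_1)/b_1^*$, which is nonzero. Then $K_1-J=\eta K_0$ and $K_1+J=\eta K(d,d)\ne0$. Since $K_1$ has the sign of $\eta$,

$$
J=\operatorname{sgn}\big((\lambda_1-d)K_1\big)\sqrt{K_1^2-K_0K_2},\qquad\eta=\frac{K_2}{K_1+J},\qquad b_1^*=\frac\eta J\Big(\frac1d-\frac1{\lambda_1}\Big).
$$

*Passing to the next stage.* The series $b_j$ is now complete. Set all variables except $w_j$ to zero. Then $s_j-s_j^*=-\Gamma_{jj}(b_j-b_j^*)$, and this series has a nonzero linear term. The identity $\dot b_j/b_j=\mu_j(s_j)-d$ thus determines the Taylor series of $\xi\mapsto\mu_j(s_j^*+\xi)-d$. Inverting it and using the same identity in all variables gives $s_j-s_j^*$. Now (15) gives $b_{j-1}$ except at $1$ and $z$.

After the last stage, $s^*=s_{\rm in}-\Gamma b^*$.

These operations respect truncation at any total degree $N\ge3$. Once the modes are assigned, the coefficients of $(s,b)$ of degree at most $N$ are therefore locally smooth functions of the rates and of the coefficients of $f_q$ of degree at most $N$.

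### C. Proposed pipeline

Add the known signal $\sqrt z/(2-z)$ to the data. Its exponents are the odd multiples of $d/2$, which by B1 do not occur in $f_q$. This ensures that the resulting signal has infinitely many terms:

$$
Y(t)\sim\sum_{i\ge0}Y_ie^{-\omega_it},\qquad Y_i\ne0,\qquad0=\omega_0<\omega_1<\dots\to\infty.
$$

**Lemma 2.** *For fixed $M$ and large $\tau$, exactly one sum of $M$ real exponentials interpolates $Y$ at the times $\tau+n\Delta$, $0\le n<2M$. Its parameters satisfy*

$$
|\hat\omega_i-\omega_i|+|\hat Y_i-Y_i|=O(\tau e^{-(\omega_M-\omega_i)\tau}),\qquad i<M.
$$

*Proof.* Put $A_i=Y_ie^{-\omega_i\tau}$, $\zeta_i=e^{-\omega_i\Delta}$ and $\rho=e^{-\omega_M\tau}$. The data are $\sum_{i<M}A_i\zeta_i^n+O(\rho)$. Seek amplitudes $A_i+\alpha_i$ and nodes $\zeta_i+\alpha_i'/A_i$. The interpolation equations become

$$
\sum_{i<M}(\alpha_i\zeta_i^n+\alpha_i'n\zeta_i^{n-1})+Q_n(\alpha,\alpha')=O(\rho),
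$$

where $Q_n$ collects the terms of degree at least two. The linear part is a fixed invertible confluent Vandermonde matrix. On a ball of radius $C\rho$, the Lipschitz constant of $Q_n$ is $O(\rho/\min_i|A_i|)$, which tends to zero.

The contraction principle gives a solution with $\alpha,\alpha'=O(\rho)$, and the bounds follow. Uniqueness holds because a nonzero sum of at most $2M$ real exponentials has fewer than $2M$ zeros. ∎

The observer performs four steps on the last $2M$ samples, the first of which is taken at time $\tau$. It outputs zero if a step is undefined.

1. Compute the interpolant of Lemma 2 by Prony's method.
2. Scan its exponents in increasing order, with tolerance $1/\tau$. Discard odd multiples of $d/2$. Match each other exponent to a nonnegative integer combination of $d$ and the modes already found. If there is no match, declare a new mode. Give absent monomials the coefficient zero.
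3. Run the reconstruction of Sec. VI-B up to degree $N$. At each stage $j\ge2$, choose the mode $i$ that minimizes $\max_l|D_j(i,l)|$.
4. Evaluate the truncated series of $(s,b)$ at the current time.

Let $\bar\lambda=\max_{i\ge0}\lambda_i$. Choose $N\ge3$ with $Na\ge\gamma$, and then $M$ with $\omega_M>\gamma+N\bar\lambda$.

Every mode $\lambda_1,\dots,\lambda_q$ occurs in $f_q$. Only finitely many combinations are relevant in step 2, and the errors in Lemma 2 are exponentially small. Hence all discrete choices in steps 2 and 3 are correct for large $\tau$.

By local smoothness, the reconstructed rates and coefficients have error $O(\tau e^{-(\omega_M-N\bar\lambda)\tau})$. The truncation error is $O(e^{-(N+1)at})$. Both are $O(e^{-\gamma t})$, since $t-\tau\le2M\Delta$. This proves Theorem 2. ∎

## VII. Application to the Monod model

For the model of [1], the assumptions of Theorem 1 can be checked directly.

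**Corollary 2.** *Let $q=1$ and $\Gamma>0$, and let the true law be a Monod law with $d<\mu(s_{\rm in})$. Put $\lambda=\mu'(s^*)(s_{\rm in}-s^*)$, and suppose that neither $d/\lambda$ nor $\lambda/d$ is an integer. For every $\Delta>0$ and almost every $(s(0),b(0))\in\mathbb R_+^2$, both bounds of Theorem 1 hold for all $k\ge2$ and $L>\|E\|_k$.*

*Proof.* Convergence to $x^*$ for $b(0)>0$ is classical [17]. Thus A1, A2 and S hold.

For fixed offsets, the difference of two distinct solutions $f$ solves a scalar linear equation with coefficient $-\lambda+O(e^{-at})$. It is therefore asymptotic to a nonzero multiple of $e^{-\lambda t}$. So $b[\lambda]$ vanishes at no more than one initial state on each line where $\sigma=s(0)+\Gamma b(0)-s_{\rm in}$ is constant. Also, (3) and (5) give $s[d]=\sigma d/(d-\lambda)$. Hence A3 and $s[a]\ne0$ hold almost everywhere, and $s$ is then eventually strictly monotone.

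At a zero of $\dot s$, one has $\ddot s=d\mu(s)\sigma z$. For $\sigma\ne0$, the function $s$ thus has at most one critical point, which is a strict global extremum. The rest of A4 reduces to the nonvanishing of $\dot s(t_n)$, $s(t_n)-s^*$ and $s(t_n)-s(t_m)$ for $m\ne n$.

These are countably many analytic functions of the initial state. None vanishes identically, since $\dot s$ never vanishes when $\sigma=0$ and $s(0)\ne s^*$. Their zero sets therefore have measure zero. ∎

For example, the parameters of [1] give $\mu(s)=0.7\ln2\cdot s/(0.2+s)$ and $s_{\rm in}=2$ in our normalization. Take $d=0.32\ \mathrm h^{-1}$, below the washout value $0.441\ \mathrm h^{-1}$. Then $s^*\approx0.387$ and $\lambda\approx0.454\ \mathrm h^{-1}$. For fluorescence measurements, Theorem 1 gives the following values.

| Bounded derivatives $k$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Optimal rate (7), in $\mathrm h^{-1}$ | 0.32 | 0.51 | 0.83 | 1.47 | 2.75 |
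| Noise exponent $\nu$ for the initial state | 0 | 0.19 | 0.40 | 0.60 | 0.76 |

## VIII. Conclusions

Treating an unknown growth law as an unknown input discards information. In a nonresonant reactor whose slowest reaction mode is excited, a smoothness bound permits convergence faster than dilution, from sampled data and at constant inputs. For nondegenerate, eventually monotone transients, we determined the guaranteed accuracy up to constants for every horizon and noise level. In nondegenerate feeding chains, exact samples of one reporter reveal all the unlabelled species.

The results concern orders of magnitude. We did not estimate the constants, which may be large near resonances or for large $k$, and we did not test the observers numerically. The stoichiometry and the feed are assumed known. A matching lower bound for oscillatory transients, and the optimal noise dependence for a single reporter, remain open.
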